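\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\tS}{\widetilde{S}}

\title{A Short Proof of the Information Limits\\ for Recovering a Subhypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of vertices is hidden in a weighted uniform hypergraph, and the edges inside it follow a different distribution from the others. Yuan and Shang gave sharp conditions for weak and exact recovery of this set, extending results of Hajek, Wu and Xu for graphs. We give a short, self-contained proof of both theorems, in both directions, with the same assumptions and the same error rate. The main savings concern exact recovery. A leave-one-out vote makes it unnecessary to analyze a hidden set of random size, and H\"older's inequality replaces the decoupling construction in the converse.
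\end{abstract}

\section{Introduction}

A weighted \textit{$m$-uniform hypergraph} on $[N]=\{1,\dots,N\}$ is an array $A=(A_\alpha)$ indexed by the $m$-element subsets $\alpha$ of $[N]$, called edges. Let $P$ and $Q$ be probability distributions, and let $S^*$ be a uniformly random subset of $[N]$ of size $n$. Given $S^*$, the weights are independent and
\begin{equation}\label{model}
A_\alpha\sim\begin{cases}P,&\alpha\subset S^*,\\ Q,&\alpha\not\subset S^*.\end{cases}
\end{equation}
The problem is to recover $S^*$ from $A$. Throughout, $m\ge2$ is fixed, $N\to\infty$ and $\limsup n/N<1$. The parameters $n,P,Q$ are known and may depend on $N$, and the Kullback--Leibler divergences $D(P\|Q)$ and $D(Q\|P)$ are finite. We take $n\ge m$ and $P\ne Q$, since otherwise $A$ is independent of $S^*$.

For $m=2$, Hajek, Wu and Xu \cite{HWX17} found the sharp conditions for weak and exact recovery; see also the survey \cite{WX18}. Yuan and Shang \cite{YS21} extended the conditions and the method to all $m$, referring to \cite{HWX17} for several steps. For related hypergraph models, \cite{LKH21} gives exact recovery bounds up to constants, \cite{CPSB20} treats Gaussian weights, and \cite{FS26} studies low-degree estimators. Weak recovery of general sparse hidden graphs is studied in \cite{HL26}. The closest work is \cite{HWX17,YS21}, and we know of no simpler proof of their theorems in the literature.

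In this paper we reprove the two main theorems of \cite{YS21}, numbered 2.1 and 2.3 there. We keep the outline of \cite{HWX17}: maximum likelihood gives weak recovery, a vote upgrades it to exact recovery, and exchanging two vertices is the obstruction to exact recovery. Table~\ref{compare} shows what changes.

\begin{table}[ht]
\centering\small
\caption{\it The four parts of the proof. Lemma numbers refer to the arXiv version of \cite{YS21}.}\label{compare}
\medskip
\begin{tabular}{|p{2.6cm}|p{6.8cm}|p{5.4cm}|}
\hline
Part & Argument in \cite{HWX17,YS21} & Argument here\\
\hline
Weak, sufficiency & A threshold and two large deviation estimates & One fractional moment\\
\hline
Weak, necessity & A test with side information and a rate-distortion bound & One entropy inequality, used twice\\
\hline
Exact, sufficiency & Withhold blocks of $\delta N$ vertices, prove weak recovery again for a hidden set of random size, and tune $\delta$ (Lemmas 3.4--3.7) & Withhold one vertex and apply the weak recovery theorem as it stands\\
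\hline
Exact, necessity & Decouple $n/\log n$ vertices, compare two quantiles (Lemma 3.8), and perturb two rate functions & H\"older's inequality and the median of one tilted distribution\\
\hline
\end{tabular}
\end{table}

The tools are known ones. The fractional moment is Gallager's device \cite{G65}, and the entropy inequality is the one behind Fano's lemma. Leave-one-out refinement was used for block models by Gao, Ma, Zhang and Zhou \cite{GMZZ17}. The form of H\"older's inequality is due to Finner \cite{F92}; see also \cite{GLSS15}. The tilting argument is in the style of Shannon, Gallager and Berlekamp \cite{SGB67}. Our weak converse only streamlines that of \cite{HWX17}. The contribution is to show that these tools remove the longest parts of the earlier proofs. Every lemma we use is proved in Section~\ref{lemmas}.

\section{Main Results}

An estimator is a set $\hS=\hS(A)\subset[N]$. It achieves \textit{weak recovery} if $|\hS\Delta S^*|/n\to0$ in probability, and \textit{exact recovery} if $\PP(\hS=S^*)\to1$. Put
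\[
L=\log\frac{\dd P}{\dd Q},\qquad \phi(x)=\log\EE_Q e^{xL},\qquad E_Q(t)=\sup_{x\in\mathbb{R}}\{xt-\phi(x)\}.
\]
As in \cite{HWX17,YS21}, we assume that there is a constant $C\ge1$ with
\begin{equation}\label{reg}
\phi''(x)\le C\min\{D(P\|Q),D(Q\|P)\},\qquad x\in[-1,1].
\end{equation}
This covers Gaussian shifts and all pairs with uniformly bounded $L$; see \cite[Section 2.1]{HWX17}. We abbreviate
\[
D=D(P\|Q),\qquad \ell=\log\frac Nn,\qquad b=\binom{n}{m-1},\qquad d=\binom{n-1}{m-1},\qquad K=\frac1n\binom nm D=\frac{dD}{m}.
\]
In \cite{YS21} the binomial coefficient $\binom nm$ is written $n^{(m)}$. Note that $\ell$ is bounded away from zero. Also $d\le b\le md$, so that $K\asymp bD\asymp n^{m-1}D$.

\begin{Theorem}[Weak Recovery; {\cite[Theorem 2.1]{YS21}}]\label{thm:weak}
Assume \eqref{reg}. If
\begin{equation}\label{weak:suff}
n^{m-1}D\to\infty\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{\binom nm D}{n\log(N/n)}>1,
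\end{equation}
then the maximum likelihood estimator $\hS$ satisfies
\begin{equation}\label{rate}
\PP\big(|\hS\Delta S^*|\le2n\epsilon\big)\ge1-e^{-\Omega(n/\epsilon)},\qquad \epsilon=(bD)^{-1/2}.
\end{equation}
In the other direction, if some estimator has $\EE|\hS\Delta S^*|=o(n)$, then
\begin{equation}\label{weak:nec}
n^{m-1}D\to\infty\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{\binom nm D}{n\log(N/n)}\ge1.
\end{equation}
\end{Theorem}

The ratio in \eqref{weak:suff} and \eqref{weak:nec} is $K/\ell$. For $S\subset[N]$, let
\[
\Lambda(S)=\sum_{\alpha\subset S}L(A_\alpha).
\]
The likelihood of an $n$-set $S$, and hence its posterior probability, is proportional to $e^{\Lambda(S)}$. So the maximum likelihood estimator maximizes $\Lambda$ over $n$-sets. Ties are always broken by a fixed rule. We call $L(A_\alpha)$ a $P$-term or a $Q$-term according to the distribution of $A_\alpha$, and we use repeatedly that
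\[
\EE_Qe^{L}=1,\qquad \EE_Pe^{xL}=e^{\phi(1+x)}.
\]

\begin{proof}[Proof of Theorem \ref{thm:weak}]
\textbf{(Sufficiency).} Fix $\eta\in(0,1/2)$ with $\ell\le(1-2\eta)K$ for large $N$, and let $\rho=2\eta/C\in(0,1)$. Lemma~\ref{lem:phi} gives $\phi(1-\rho)\le-\rho(1-\eta)D$.

Condition on $S^*$, and fix $R\subset S^*$ of size $n-k$, where $1\le k\le n$. Then $X=\Lambda(S^*)-\Lambda(R)$ is a sum of
\[
M_k=\binom nm-\binom{n-k}m\ge\frac kn\binom nm
\]
independent $P$-terms; the inequality holds because $\binom{n-k}{m}/\binom nm\le(n-k)/n$. If $S$ is an $n$-set with $S\cap S^*=R$, then $\Lambda(S)-\Lambda(R)$ is a sum of independent $Q$-terms and is independent of $X$. Its exponential has mean one, so Markov's inequality gives $\PP(\Lambda(S)\ge\Lambda(S^*)\mid X)\le e^{-X}$. There are at most $\binom Nk$ such sets $S$. Since $\min\{1,t\}\le t^\rho$ for $t\ge0$,
\[
\PP(\hS\cap S^*=R)\le\EE\min\Big\{1,\binom Nk e^{-X}\Big\}\le\binom Nk^{\rho}e^{M_k\phi(1-\rho)}\le\binom Nk^\rho e^{-k\rho(1-\eta)K}.
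\]
Sum over $R$, using $\binom nk\le(en/k)^k$ and $\binom Nk\le(en/k)^ke^{k\ell}$, to get
\[
\PP\big(|\hS\Delta S^*|=2k\big)\le\exp\Big\{-k\Big(\rho\eta K-2\log\frac{en}k\Big)\Big\}.
\]
We have $K\asymp\epsilon^{-2}\to\infty$, while $\log(en/k)\le\log(e/\epsilon)$ for $k>n\epsilon$. For these $k$ and large $N$, the bound is therefore at most $e^{-ck/\epsilon^2}$ with a constant $c>0$. Summing over $k>n\epsilon$ proves \eqref{rate}.

\medskip
\textbf{(Necessity).} We apply the inequality of Lemma~\ref{lem:kl},
\begin{equation}\label{kl}
D(\mu\|\nu)+\log2\ge\mu(G)\log\frac1{\nu(G)},
\end{equation}
to two choices of distributions $\mu,\nu$ and event $G$.

First, pick $u\in S^*$ and $v\notin S^*$ uniformly at random, and let $\mu$ be the law of $(S^*,u,v,A)$. Let $\nu$ be the law obtained when $A$ is generated from $S'=(S^*\setminus\{u\})\cup\{v\}$ instead of $S^*$. This changes $d$ edges from $P$ to $Q$ and $d$ edges from $Q$ to $P$, so $D(\mu\|\nu)=d(D+D(Q\|P))\le CdD$ by Lemma~\ref{lem:phi}. Under $\nu$, the tuple $(S',v,u,A)$ has law $\mu$. Hence $G=\{u\in\hS\}$ satisfies
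\[
\mu(G)=1-\frac{\EE|S^*\setminus\hS|}{n}\to1,\qquad \nu(G)=\mu(v\in\hS)=\frac{\EE|\hS\setminus S^*|}{N-n}\to0.
\]
By \eqref{kl}, $dD\to\infty$. This is the first half of \eqref{weak:nec}.

Second, let $\mu$ be the law of $(S^*,A)$, and let $\nu$ be the law obtained when all weights are drawn from $Q$, independently of $S^*$. Then $D(\mu\|\nu)=nK$. Fix $\delta\in(0,1)$ and take $G=\{|\hS\Delta S^*|\le\delta n\}$, so that $\mu(G)\to1$. On $G$ we have $|\hS|\le2n$, and some subset of $\hS$ of size at least $(1-\delta)n$ lies in $S^*$. A fixed $r$-set lies in $S^*$ with probability at most $(n/N)^r$. Thus $\nu(G)\le4^ne^{-(1-\delta)n\ell}$, and \eqref{kl} yields
\[
K+\log8\ge\mu(G)(1-\delta)\ell.
\]
Since $K\to\infty$ and $\delta$ is arbitrary, $\liminf K/\ell\ge1$.
\end{proof}

We turn to exact recovery, which involves one more quantity. Put
\[
\gamma=\frac{\ell}{b}=\binom{n}{m-1}^{-1}\log\frac Nn,\qquad I=E_Q(\gamma).
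\]

\begin{Theorem}[Exact Recovery; {\cite[Theorem 2.3]{YS21}}]\label{thm:exact}
Assume \eqref{reg}. If \eqref{weak:suff} holds and
\begin{equation}\label{exact:suff}
\liminf_{N\to\infty}\frac{\binom n{m-1}E_Q(\gamma)}{\log N}>1,
\end{equation}
then some estimator achieves exact recovery. In the other direction, if some estimator achieves exact recovery, then \eqref{weak:nec} holds and
\begin{equation}\label{exact:nec}
\liminf_{N\to\infty}\frac{\binom n{m-1}E_Q(\gamma)}{\log N}\ge1.
\end{equation}
\end{Theorem}

Condition \eqref{weak:nec}, and so also \eqref{weak:suff}, implies $\gamma\le(1+o(1))K/b\le(1+o(1))D/m$. Then $0\le\gamma\le D$ for large $N$, and Lemma~\ref{lem:rate} provides $\lambda\in[0,1]$ with
\begin{equation}\label{tilt}
\phi'(\lambda)=\gamma,\qquad I=\lambda\gamma-\phi(\lambda),\qquad I\ge\max\Big\{\gamma,\frac D{2C}\Big\}.
\end{equation}
The estimator $\tS$ decides on each vertex $i\in[N]$ separately.
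\begin{itemize}
\item Let $\hS_i$ maximize $\Lambda$ over the subsets of $[N]\setminus\{i\}$ of size $n-1$.
\item Put $i$ in $\tS$ if and only if $V_i:=\Lambda(\hS_i\cup\{i\})-\Lambda(\hS_i)>d\gamma$.
\end{itemize}
The size $n-1$ is correct when $i\in S^*$, so Theorem~\ref{thm:weak} applies in that case. It is wrong when $i\notin S^*$. But then every edge through $i$ has distribution $Q$, and the accuracy of $\hS_i$ does not matter. This is why no second analysis of maximum likelihood is needed.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\textbf{(Sufficiency).} Along those $N$ with $n\epsilon<1$, the maximum likelihood estimator is already exact by \eqref{rate}, since $|\hS\Delta S^*|$ is even. Along the remaining $N$ we have $n\ge1/\epsilon\to\infty$, so $d\sim b$, and we use $\tS$. The set $\hS_i$ does not depend on the edges through $i$. Hence, given $S^*$ and $\hS_i$, the $d$ terms of $V_i$ are independent and their weights follow \eqref{model}.

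If $i\notin S^*$, all of them are $Q$-terms. By Markov's inequality, the conditional probability that $V_i>d\gamma$ is at most
\[
e^{-\lambda d\gamma+d\phi(\lambda)}=e^{-dI}.
\]

Given $i\in S^*$, the hypergraph on $[N]\setminus\{i\}$ follows model \eqref{model} with parameters $(N-1,n-1)$. These also satisfy \eqref{weak:suff}, because $n\to\infty$ and $\log\frac{N-1}{n-1}=\ell+o(1)\sim\ell$. By Theorem~\ref{thm:weak}, outside an event of probability $e^{-\Omega(n)}$, the fraction of $\hS_i$ lying outside $S^*$ is at most $\epsilon'=(dD)^{-1/2}=o(1)$. Each vertex of $\hS_i$ appears in a fraction $(m-1)/(n-1)$ of the terms of $V_i$. So the number $h$ of $Q$-terms in $V_i$ is then at most $m\epsilon'd$. By Markov's inequality for $e^{(\lambda-1)V_i}$, the conditional probability that $V_i\le d\gamma$ is at most
\[
e^{(1-\lambda)d\gamma+(d-h)\phi(\lambda)+h\phi(\lambda-1)}\le e^{d\gamma-dI+2ChD}\le\frac Nn\,e^{-(1-o(1))dI}.
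\]
The first inequality uses $|\phi'|\le2CD$ from Lemma~\ref{lem:phi}. The second uses $d\gamma\le\ell$ and $D\le2CI$.

Summing over the vertices gives
\[
\PP(\tS\ne S^*)\le ne^{-\Omega(n)}+2Ne^{-(1-o(1))bI},
\]
which tends to zero by \eqref{exact:suff}.

\medskip
\textbf{(Necessity).} Let $\hS$ achieve exact recovery. We may assume $|\hS|=n$, since an output of any other size is wrong. Then $\EE|\hS\Delta S^*|\le2n\PP(\hS\ne S^*)=o(n)$, so \eqref{weak:nec} holds by Theorem~\ref{thm:weak}.

Call an $n$-set $S$ \textit{contested} if $\Lambda(S')\ge\Lambda(S)$ for some other $n$-set $S'$. A contested set has posterior probability at most $1/2$. Therefore
\begin{equation}\label{half}
\PP(\hS=S^*)\le\tfrac12+\PP(S^*\text{ is not contested}).
\end{equation}
Fix $\theta\in\mathbb{R}$. Let $p$ be the probability that a sum of $d$ independent $P$-terms is at most $\theta$, and $q$ the probability that a sum of $d$ independent $Q$-terms is at least $\theta$.

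Condition on $S^*$. For $i\in S^*$, the variable $X_i=\Lambda(S^*)-\Lambda(S^*\setminus\{i\})$ is a sum of $d$ independent $P$-terms. The $X_i$ are dependent, but each edge enters at most $m$ of them. Lemma~\ref{lem:holder}, applied to the indicators of $\{X_i>\theta\}$, gives
\[
\PP\Big(\min_{i\in S^*}X_i>\theta\Big)\le(1-p)^{n/m}.
\]
Now condition also on the weights inside $S^*$. Let $u$ minimize $X_i$, and put $R=S^*\setminus\{u\}$. The variables $Y_j=\Lambda(R\cup\{j\})-\Lambda(R)$, $j\notin S^*$, use disjoint sets of edges, none inside $S^*$. So they are independent sums of $d$ $Q$-terms, and all of them are below $\theta$ with probability $(1-q)^{N-n}$. If $X_u\le\theta\le Y_j$, then $\Lambda(R\cup\{j\})\ge\Lambda(S^*)$ and $S^*$ is contested. Hence \eqref{half} gives
\begin{equation}\label{converse}
\PP(\hS=S^*)\le\tfrac12+e^{-np/m}+e^{-(N-n)q}.
\end{equation}

If \eqref{exact:nec} fails, then $bI\le(1-\eta)\log N$ along a subsequence, for some $\eta>0$. Along it, the threshold $\theta$ of Lemma~\ref{lem:median} makes both $np$ and $Nq$ at least $N^{\eta-o(1)}$. As $N-n\asymp N$, the right side of \eqref{converse} tends to $1/2$. This contradicts exact recovery.
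\end{proof}

Maximum likelihood maximizes $\PP(\hS=S^*)$, so it too achieves exact recovery under \eqref{weak:suff} and \eqref{exact:suff}. Taking $m=2$ thus gives Theorems 1 and 2 of \cite{HWX17}.

\section{Proof of Additional Lemmas}\label{lemmas}

\subsection{Lemmas for weak recovery}

The first lemma collects Taylor estimates of the kind used in \cite{HWX17}.

\begin{Lemma}\label{lem:phi}
Under \eqref{reg}, we have $D+D(Q\|P)\le CD$, $|\phi'|\le2CD$ on $[-1,1]$, and
\[
\phi(1-\rho)\le-\rho\Big(1-\frac{C\rho}2\Big)D,\qquad \rho\in[0,1].
\]
\end{Lemma}

\begin{proof}
We have $\phi(1)=0$, $\phi'(1)=D$, $\phi'(0)=-D(Q\|P)$, and $0\le\phi''\le CD$ on $[-1,1]$. Integrating $\phi''$ over $[x,1]$ gives $0\le D-\phi'(x)\le(1-x)CD$, which implies the first two claims. Taylor's formula at $1$ gives the third.
\end{proof}

\begin{Lemma}\label{lem:kl}
Inequality \eqref{kl} holds for all probability distributions $\mu,\nu$ and every event $G$.
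\end{Lemma}

\begin{proof}
Let $s=\mu(G)$ and $t=\nu(G)$. Jensen's inequality on $G$ and on its complement gives
\[
D(\mu\|\nu)\ge s\log\frac st+(1-s)\log\frac{1-s}{1-t}\ge s\log\frac1t-\log2,
\]
where the last step uses $s\log s+(1-s)\log(1-s)\ge-\log2$.
\end{proof}

\subsection{Lemmas for exact recovery}

\begin{Lemma}\label{lem:rate}
If \eqref{reg} holds and $0\le\gamma\le D$, then some $\lambda\in[0,1]$ satisfies \eqref{tilt}.
\end{Lemma}

\begin{proof}
Since $\phi'(0)\le\gamma\le\phi'(1)$, some $\lambda\in[0,1]$ has $\phi'(\lambda)=\gamma$. It maximizes the concave function $x\gamma-\phi(x)$. This function equals $\gamma$ at $x=1$, and by Lemma~\ref{lem:phi} it is at least $D/(2C)$ at $x=1-1/C$.
\end{proof}

\begin{Lemma}[Finner \cite{F92}]\label{lem:holder}
Let $f_1,\dots,f_n$ be bounded nonnegative functions of finitely many independent random variables. If each variable enters at most $m$ of the functions, then
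\[
\EE\prod_{i=1}^nf_i\le\prod_{i=1}^n(\EE f_i^m)^{1/m}.
\]
\end{Lemma}

\begin{proof}
Let $\EE'$ denote integration over one of the variables. At most $m$ factors depend on it, so H\"older's inequality gives $\EE'\prod_if_i\le\prod_ig_i$, where $g_i=(\EE'f_i^m)^{1/m}$. The $g_i$ satisfy the hypothesis with one variable fewer, and $\EE g_i^m=\EE f_i^m$. The claim follows by induction on the number of variables.
\end{proof}

\begin{Lemma}\label{lem:median}
Suppose that \eqref{reg} holds and $0\le\gamma\le D$. Let $X(a_1,\dots,a_d)=L(a_1)+\dots+L(a_d)$. There is $\theta\in\mathbb{R}$ for which $p=P^{\otimes d}(X\le\theta)$ and $q=Q^{\otimes d}(X\ge\theta)$ satisfy
\[
\min\{np,Nq\}\ge\frac N4\exp\big(-bI-3C\sqrt{bI}\big).
\]
\end{Lemma}

\begin{proof}
Take $\lambda$ from \eqref{tilt}, and let $T$ be the product distribution with density $e^{\lambda X-d\phi(\lambda)}$ with respect to $Q^{\otimes d}$. Let $\theta$ be a median of $X$ under $T$. Under $T$, the variable $W=X-d\gamma$ has mean zero and variance $d\phi''(\lambda)\le CbD\le2C^2bI$. With $w=3C\sqrt{bI}$, Chebyshev's inequality gives $T(|W|>w)\le1/4$. So each of the events
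\[
\{X\le\theta,\ |W|\le w\},\qquad\{X\ge\theta,\ |W|\le w\}
\]
has $T$-probability at least $1/4$. Since $d\le b$, $I\ge\gamma\ge0$ and $e^{b\gamma}=N/n$, on $\{|W|\le w\}$ we have
\[
\frac{\dd P^{\otimes d}}{\dd T}=e^{-d(I-\gamma)+(1-\lambda)W}\ge\frac Nn\,e^{-bI-w},\qquad
\frac{\dd Q^{\otimes d}}{\dd T}=e^{-dI-\lambda W}\ge e^{-bI-w}.
\]
Integrate the first density over the first event and the second density over the second.
\end{proof}

\end{document}
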